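# The Price of Structured Components in Low-Rank Tensor Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latent trace norm methods represent a tensor as a sum of $K$ components, each of low rank in its own mode. We ask how much the norm increases if a structural constraint on the sum must also hold for every component. For nonnegative tensors of side $n$, the worst-case factor is $1$ for $K=2$, is $\sqrt n/(\log n)^{\Theta(1)}$ for $K=3$, and is $\Theta(\sqrt n)$ for $K\ge4$. For the multiway Hankel transform with $p\times q$ blocks, it is $\Theta(\sqrt{\log(1+\min(K,p,q))})$. The last result gives the sharp order of the gap between the Hankel primal and dual problems of Naram, Sinha and Kumar.

## 1 Introduction

Images, videos and delay-embedded signals are often modelled as tensors that have both low rank and an entrywise structure. Naram, Sinha and Kumar [1] learn such a tensor as a sum $\mathcal W^{(1)}+\dots+\mathcal W^{(K)}$ and penalize one unfolding of each component. There are then two places to impose the structure: on the sum, or on each component. Their nonnegative model makes the first choice. Their Hankel primal problem makes the second, while its stated dual corresponds to the first (Remark 3).

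We measure the difference between these choices. Let $\mathcal K$ be a closed convex cone of tensors, and let $m_1,\dots,m_K$ be the penalized modes. For $\mathcal X\in\mathcal K$, define

$$
L(\mathcal X)=\min_{\sum_k\mathcal X^{(k)}=\mathcal X}\ \sum_{k=1}^K\|X^{(k)}_{m_k}\|_*,
\qquad
L_{\mathcal K}(\mathcal X)=\min_{\substack{\sum_k\mathcal X^{(k)}=\mathcal X\\ \mathcal X^{(k)}\in\mathcal K}}\ \sum_{k=1}^K\|X^{(k)}_{m_k}\|_* .
$$

The *price of structured components* is

$$
\rho=\sup_{0\ne\mathcal X\in\mathcal K}\frac{L_{\mathcal K}(\mathcal X)}{L(\mathcal X)} .
$$

Our results are the following.

- For nonnegative tensors of order at least four, the price has the largest possible order, $\sqrt n$. Three components with rank-one unfoldings suffice to show this.
- For order three, the price is $o(\sqrt n)$, but the saving is only polylogarithmic. We place the power of $\log n$ between $1/2-o(1)$ and $5/4$, and do not determine it exactly.
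- For Hankel structure, we determine the price up to absolute constants in all parameters. It is bounded independently of the side lengths, and an explicit linear map attains the bound.
- We transfer these estimates to the optimal values of the learning problems.

## 2 Notation

Calligraphic letters denote tensors, and $X_m$ is the mode-$m$ unfolding of $\mathcal X$. The Frobenius, trace and operator norms are $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_{\rm op}$. For an array $f$, we write $\|f\|_2$ for the *root mean square* of its entries. The operations $|f|$, $f_+=\max(f,0)$ and $f_-=\max(-f,0)$ are entrywise. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ are absolute. Array indices start at $0$. A *box* is a product of three finite sets.

We consider two structures.

**Nonnegative.** Here $\mathcal K=\mathbb R_+^{n\times\dots\times n}$ and $m_k=k$. We write $\rho^+(K,n)$ for the price.

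**Hankel.** Let $n=p+q-1$. The Hankel transform of $\mathcal W\in\mathbb R^{n\times\dots\times n}$ is the tensor of order $2K$ with entries

$$
\mathcal H(\mathcal W)_{i_1,j_1,\dots,i_K,j_K}=w_{i_1+j_1,\dots,i_K+j_K},\qquad 0\le i_k<p,\quad 0\le j_k<q .
$$

Here $\mathcal K$ is the range of $\mathcal H$ and $m_k=2k$. We write $\rho^H(K,p,q)$ for the price.

## 3 Related Work

The latent trace norm $L$ was introduced and analysed in [2, 3]. Its squared version has a dual formulation [4], which [1] combines with the structured matrix framework of [5]. The nonnegative model is studied further in [6], where only the sum is constrained and the components are displayed as images. The multiway Hankel transform is used for completion in [7]. We know of no earlier comparison between $L$ and $L_{\mathcal K}$ for these structures.

Nonnegative rank and nonnegative nuclear norms [8] constrain the *factors* of a decomposition. We constrain only the entries of the $K$ components and leave their factors free. In particular, our price equals one for matrices.

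For a subspace $\mathcal K$, our question is a version of K-closedness in interpolation theory [9], with several norms in place of two. The closest results concern projections onto infinite Hankel matrices. Peller [10, Chapter 6] shows that antidiagonal averaging is unbounded on the trace class, whereas suitable weighted averages are bounded. Taking tensor powers of one fixed weighted projection gives an estimate exponential in $K$. We adapt the weighted averaging idea to finite rectangular matrices and bring the dependence down to $\sqrt{\log K}$. Our matching lower bound covers nonlinear decompositions too. It starts from the classical lacunary symbols that separate the BMO and Bloch norms.

The upper bound for order three borrows two ideas. One is quantization by Gaussian signs, as used in [11]. The other is the sampling step in the disjointness protocol of Babai, Frankl and Simon [12]. We prove the versions we need.

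## 4 Dual Framework

All our lower bounds use a separate dual certificate for each mode.

**Lemma 1.** *Let $\mathcal X\in\mathcal K$. Suppose that $\langle\mathcal S^{(k)},\mathcal P\rangle=\langle\mathcal Z,\mathcal P\rangle$ for every $k$ and every $\mathcal P$ with $\mathcal P\in\mathcal K$ and $\mathcal X-\mathcal P\in\mathcal K$. Then*

$$
\langle\mathcal Z,\mathcal X\rangle\le L_{\mathcal K}(\mathcal X)\,\max_k\|S^{(k)}_{m_k}\|_{\rm op}.
$$

*Proof.* Every structured decomposition satisfies $\langle\mathcal Z,\mathcal X\rangle=\sum_k\langle\mathcal S^{(k)},\mathcal X^{(k)}\rangle$. Apply trace norm duality to each term. ∎

The same distinction appears in the learning problems. In the nonnegative case, let $B$ be the identity and $D$ the nonnegative orthant. In the Hankel case, let $B=\mathcal H$ and let $D$ be the whole space. Given observations $\mathcal Y_\Omega$ and parameters $C,\lambda_k>0$, put

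$$
v_{\rm sum}=\min_{\mathcal W\in D,\ \sum_k\mathcal X^{(k)}=B(\mathcal W)}\ C\|\mathcal W_\Omega-\mathcal Y_\Omega\|^2+\sum_{k=1}^K\frac1{2\lambda_k}\|X^{(k)}_{m_k}\|_*^2 . \tag{1}
$$

Let $v_{\rm comp}$ be the same minimum with the added constraints $\mathcal X^{(k)}\in\mathcal K$. The factor $1/2$ agrees with the dual derivation in [1].

**Theorem 2.** *Let $D^*$ be the dual cone of $D$. Then*

$$
v_{\rm comp}=\max_{\substack{\mathcal Z=\mathcal Z_\Omega\\ B^*(\mathcal S^{(k)})-\mathcal Z\in D^*}}\ \langle\mathcal Z,\mathcal Y_\Omega\rangle-\frac{\|\mathcal Z\|^2}{4C}-\sum_{k=1}^K\frac{\lambda_k}{2}\|S^{(k)}_{m_k}\|_{\rm op}^2 . \tag{2}
$$

*Adding the constraint $\mathcal S^{(1)}=\dots=\mathcal S^{(K)}$ gives $v_{\rm sum}$.*

This is a direct application of Fenchel duality; see Appendix A.

**Remark 3.** We have $\|S\|_{\rm op}^2=\max\langle S,\Theta S\rangle$ over $\Theta\succeq0$ of unit trace. The Hankel dual in [1] has a single multiplier $\mathcal S$ with $\mathcal H^*(\mathcal S)=\mathcal Z$. Before the ranks are restricted, its value is therefore $v_{\rm sum}$. The Hankel primal in [1] transforms each component separately, so it corresponds to $v_{\rm comp}$. Section 7 shows that these values can differ.

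## 5 Proposed Constructions

The first construction repairs components that are not Hankel. It is almost an orthogonal projection, so it can be applied in many modes at little cost.

**Lemma 4.** *For $0<\delta\le1/2$, there is a linear projection $T$ of $\mathbb R^{p\times q}$ onto the Hankel matrices such that*

$$
\|TX\|\le(1-\delta)^{-1/2}\|X\|,\qquad
\|TX\|_*\lesssim\sqrt{\log(1+\min(1/\delta,p,q))}\ \|X\|_* .
$$

*The second bound also holds for $p\times q$ block matrices with blocks of any common size, where $T$ acts on blocks as it does on entries.*

The next two constructions produce nonnegative components in order three. Lemma 5 makes a component piecewise constant in its own mode, with an error that is almost one-sided. Lemma 6 then decides locally which component can be lowered without becoming negative.

**Lemma 5.** *Let $n\ge2$, let $A\in\mathbb R^{n\times n'}$ satisfy $\|A\|_*\le\sqrt{nn'}$, and let $0<\varepsilon\le1/2$. There is a matrix $\tilde A$ with at most $\exp(O(\varepsilon^{-2}\log(1/\varepsilon)))\log n$ distinct rows such that*

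$$
\|\tilde A-A\|_2\lesssim\varepsilon,\qquad\|(A-\tilde A)_+\|_2\lesssim\varepsilon^4 .
$$

**Lemma 6.** *Let $E_1,E_2,E_3$ be subsets of a box, where membership in $E_k$ does not depend on coordinate $k$. Let $\tau$ be the density of $E_1\cap E_2\cap E_3$, and let $0<\alpha\le1/2$. The box can be partitioned into at most $\exp(O(\alpha^{-1}\log^2(1/\alpha)))$ boxes, each with a label $\kappa\in\{1,2,3\}$, so that $\{\omega:\omega\in E_{\kappa(\omega)}\}$ has density at most $2\alpha+16\tau/\alpha^3$.*

The last construction supplies the hard instance in order three.

**Lemma 7.** *For every sufficiently large power of two $n$, there is a matrix $A\in\mathbb R^{n\times n}$ with*

$$
\|A\|_*\le4n\log_2n,\qquad\||A|\|_*\gtrsim n^{3/2}(\log n)^{-1/4}.
$$

The four lemmas are proved in Appendix B.

## 6 Applications

### 6.1 Nonnegative Tensors

**Theorem 8.** *Let $n\ge3$. Then $\rho^+(2,n)=1$,*

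$$
\frac{\sqrt n}{(\log n)^{5/4}}\ \lesssim\ \rho^+(3,n)\ \lesssim\ \frac{\sqrt n\,\log\log n}{(\log n)^{1/2}},
$$

*and*

$$
\sqrt{n/20}\ \le\ \rho^+(K,n)\ \le\ \sqrt n\qquad(K\ge4).
$$

*Moreover, suppose $K\ge4$ and $n$ is a power of two. There is a nonnegative tensor that has a decomposition with ranks $(1,1,1,0,\dots,0)$, but whose nonnegative decompositions all satisfy $\sum_k\operatorname{rank}W^{(k)}_k\ge n/4$.*

Appendix C contains the proof. The theorem supports the choice made in [1, 6] to constrain only the sum. With nonnegative components, the best decomposition can be within a constant factor of simply placing the whole tensor in one unfolding.

### 6.2 Hankel Tensors

**Theorem 9.** *For all $K\ge2$ and $p,q\ge1$,*

$$
\rho^H(K,p,q)\asymp\sqrt{\log(1+\min(K,p,q))}.
$$

*The upper bound holds for each component separately. It is obtained by applying $T^{\otimes K}$, where $T$ is the projection of Lemma 4 with $\delta=1/K$.*

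**Corollary 10.** *In the Hankel case, for all data and parameters,*

$$
v_{\rm sum}\le v_{\rm comp}\lesssim\log(1+\min(K,p,q))\,v_{\rm sum}.
$$

*This order is sharp, even for equal weights $\lambda_k$. In the nonnegative case with equal weights, the supremum of $v_{\rm comp}/v_{\rm sum}$ lies between $\rho^+(K,n)^2/K$ and $K\rho^+(K,n)^2$.*

Both statements are proved in Appendix D.

## 7 Toy Example

The Hankel price already exceeds one for $K=2$ and $p=q=3$. Take

$$
h=\begin{pmatrix}3&0&1\\0&1&0\\1&0&3\end{pmatrix}
=\underbrace{\begin{pmatrix}1&0&1\\0&0&0\\1&0&1\end{pmatrix}}_{x}
+\underbrace{\begin{pmatrix}2&0&0\\0&1&0\\0&0&2\end{pmatrix}}_{y}.
$$

Then $\|h\|^2=21$, $\|h\|_*=7$, $\|x\|_*=2$ and $\|y\|=3$. The decomposition $h\otimes h=x\otimes h+y\otimes h$ gives

$$
L(h\otimes h)\le2\sqrt{21}+21<30.17 .
$$

The matrices $h$ and $3I$ have the same antidiagonal sums. Lemma 1, with $\mathcal Z=h\otimes h$ and certificates $3I\otimes h$ and $h\otimes3I$, gives

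$$
L_{\mathcal K}(h\otimes h)\ge7\sqrt{21}>32.07 .
$$

By the last paragraph of Appendix D, there is consequently a $5\times5$ instance with $v_{\rm comp}>1.12\,v_{\rm sum}$.

## Appendix A: Proof of the Dual Problems (Theorem 2)

The objective in (1) is a finite convex function $f$ of $(\mathcal W,\mathcal X^{(1)},\dots,\mathcal X^{(K)})$, and each feasible set is a closed convex cone $Q$. Fenchel duality gives $\min_Qf=\max_{Q^*}(-f^*)$. At $(-\mathcal Z,\mathcal S^{(1)},\dots,\mathcal S^{(K)})$, the function $-f^*$ equals the objective in (2) if $\mathcal Z=\mathcal Z_\Omega$, and $-\infty$ otherwise.

This point belongs to $Q^*$ exactly when $\sum_k\langle\mathcal S^{(k)},\mathcal X^{(k)}\rangle\ge\langle\mathcal Z,\mathcal W\rangle$ on $Q$.

For $v_{\rm comp}$, write $\mathcal X^{(k)}=B(\mathcal W^{(k)})$ with $\mathcal W^{(k)}\in D$. The condition becomes $B^*(\mathcal S^{(k)})-\mathcal Z\in D^*$ for each $k$.

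For $v_{\rm sum}$, any tensor may be transferred from one component to another. This forces all multipliers to equal one tensor $\mathcal S$, and the remaining condition is $B^*(\mathcal S)-\mathcal Z\in D^*$. ∎

## Appendix B: Proofs of the Constructions (Lemmas 4–7)

### B.1 Proof of Lemma 4

By transposition, assume $p\le q$. The antidiagonal $i+j=t$ has length

$$
\ell(t)=\min(t+1,\ p,\ p+q-1-t).
$$

**The projection.** Let $M=\lfloor\log_2p\rfloor$. Define $\phi_0,\dots,\phi_M$ on $[1,\infty)$ by linear interpolation of the values $\phi_\nu(2^\mu)=\mathbf 1[\mu=\nu]$, $0\le\mu\le M$, and keep them constant beyond $2^M$. They are nonnegative and sum to one. For $\nu<M$, the function $\phi_\nu$ vanishes outside $(2^{\nu-1},2^{\nu+1})$.

Set $a_\nu=\lfloor\delta2^{\nu-2}\rfloor$ for $\nu<M$, and $a_M=0$. Let $\operatorname{av}_\nu(X,t)$ be the average of $X$ over antidiagonal $t$ after $a_\nu$ entries are discarded at each end. Define

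$$
(TX)_{ij}=\sum_{\nu:\ \phi_\nu(\ell(t))\ne0}\phi_\nu(\ell(t))\operatorname{av}_\nu(X,t),\qquad t=i+j .
$$

Each average that occurs discards at most $\delta\ell(t)$ entries. Thus $T$ is a projection onto the Hankel matrices. By convexity,

$$
\ell(t)\,|(TX)_{ij}|^2\le(1-\delta)^{-1}\sum_{i'+j'=t}|X_{i'j'}|^2 .
$$

Summing over $t$ proves the Frobenius bound.

**Two elementary estimates.** Suppose $g:\mathbb Z\to\mathbb R$ vanishes outside $[-r,r]$, where $r\ge1$, and its increments are at most $\gamma$ in absolute value. Parseval's identity, applied to $g$ and to its increments, gives

$$
\int_{-\pi}^\pi(1+r^2\theta^2)|\hat g(\theta)|^2\,d\theta\lesssim\gamma^2r^3 .
$$

By Cauchy–Schwarz, $\int|\hat g|\lesssim\gamma r$. Fourier inversion expresses multiplication of block $(i,j)$ by $g(i+j)$ as an integral of left and right multiplications by diagonal unitaries. Hence

$$
\|(g(i+j)X_{ij})_{ij}\|_*\lesssim\gamma r\,\|X\|_* . \tag{3}
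$$

Next, the matrix of antidiagonal sums is $\sum_d(X_{i+d,j-d})_{ij}$, where blocks out of range are zero. Each summand has trace norm at most $\|X\|_*$. On antidiagonals of length at most $r$, only the shifts $|d|<r$ contribute.

**The term $\nu=M$.** Put $G(\ell)=\phi_M(\ell)/\ell$ and $g(t)=G(\min(|t|+1,p))-G(p)$. For $0\le t\le p+q-2$,

$$
G(\ell(t))=G(p)+g(t)+g(p+q-2-t).
$$

The function $g$ is supported in $[-p,p]$ and has increments $O(p^{-2})$. By (3), multiplication by $G(\ell(i+j))$ has norm $O(1/p)$. Fewer than $2p$ shifts contribute, so this term has trace norm $O(\|X\|_*)$.

**The terms $\nu<M$.** These involve only antidiagonals shorter than $p$, which lie in two opposite corners. By symmetry it suffices to treat the corner where $\ell(t)=t+1$. By the singular value decomposition, we may also assume $X=uv^T$ with unit vectors $u,v$.

Let $g_\nu(t)=\phi_\nu(t+1)/(t+1-2a_\nu)$ when $t\ge0$ and $\phi_\nu(t+1)\ne0$, and let $g_\nu(t)=0$ otherwise. This function is supported in $[0,2^{\nu+1})$ and has increments $O(4^{-\nu})$. Put

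$$
I_\nu=[\lfloor2^{\nu-2}\rfloor,\,2^{\nu+1}),\qquad J_\nu=[a_\nu,\,2^{\nu+1}).
$$

If $g_\nu(i+j)\ne0$, then $\max(i,j)\in I_\nu$. So the retained entries on these antidiagonals are exactly those in

$$
(I_\nu\times J_\nu)\ \cup\ ((J_\nu\setminus I_\nu)\times I_\nu).
$$

The $\nu$-th term is obtained by restricting $X$ to these two rectangles, summing $O(2^\nu)$ shifts, and multiplying by $g_\nu(i+j)$. By (3), its trace norm is at most a constant times

$$
\|u_{I_\nu}\|\,\|v_{J_\nu}\|+\|u_{J_\nu}\|\,\|v_{I_\nu}\|,
$$

where the subscripts select blocks. Each index belongs to $O(1)$ of the sets $I_\nu$, and to at most $\min(M,\log_2(16/\delta))$ of the sets $J_\nu$. Summing over $\nu$ with Cauchy–Schwarz proves the trace norm bound. ∎

### B.2 Proof of Lemma 5

The singular value decomposition gives $A_{xy}=\langle a_x,b_y\rangle$, where the averages of $\|a_x\|^2$ and of $\|b_y\|^2$ are at most one. Let $r_x$ be the least power of two that is at least $\max(1,\|a_x\|)$. It takes $O(\log n)$ values, and its mean square is at most $5$. By appending a coordinate to each $a_x$, and a zero to each $b_y$, we may assume $\|a_x\|=r_x$.

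For independent standard Gaussian vectors $\xi_1,\dots,\xi_d$, put

$$
\hat A_{xy}=\sqrt{\frac\pi2}\,\frac{r_x}{d}\sum_{i=1}^d\operatorname{sgn}\langle\xi_i,a_x\rangle\,\langle\xi_i,b_y\rangle,
\qquad
\tilde A_{xy}=\hat A_{xy}+\varepsilon r_x\|b_y\| .
$$

A row of $\tilde A$ is determined by $r_x$ and $d$ signs. Decomposing $b_y$ along and orthogonally to $a_x$ shows that $\mathbb E\hat A_{xy}=A_{xy}$. Each summand has the absolute value of a Gaussian with variance $\|b_y\|^2$. The sub-Gaussian Hoeffding inequality therefore gives, with an absolute constant $c>0$,

$$
\Pr\big(|\hat A_{xy}-A_{xy}|>t\,r_x\|b_y\|\big)\le2e^{-cdt^2}.
$$

Take $d$ to be a sufficiently large constant multiple of $\varepsilon^{-2}\log(1/\varepsilon)$, rounded up. Integrating the tail gives

$$
\mathbb E(\tilde A_{xy}-A_{xy})^2\lesssim\varepsilon^2r_x^2\|b_y\|^2,
\qquad
\mathbb E(A_{xy}-\tilde A_{xy})_+^2\lesssim\varepsilon^8r_x^2\|b_y\|^2 .
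$$

Average over $x,y$. By Markov's inequality, some outcome satisfies both required bounds. ∎

### B.3 Proof of Lemma 6

Call a box *finished* if some $E_k$ has density at most $\alpha$ in it, or if the triple intersection has density at least $\alpha^3/16$ in it.

We claim that an unfinished box $X\times Y\times Z$ can be split into $O(1/\alpha)$ boxes, of which the finished ones cover a fraction at least $\alpha/4$. Densities in the proof of this claim are relative to $X$, $Y$ and $Z$.

Let $N(y)=\{x:(x,y)\in E_3\}$. Let $Y_0$ consist of those $y$ for which $N(y)$ has density at most $\alpha$. Let $Z_0$ consist of those $z$ for which $\{y:(y,z)\in E_1\}$ has density at most $\alpha$. If $Y_0$ has density at least $\alpha/2$, split off the finished box $X\times Y_0\times Z$. If $Z_0$ has density at least $1/4$, split off $X\times Y\times Z_0$.

Otherwise, by Markov's inequality, at least half of all $z$ lie outside $Z_0$ and have triple intersection density below $\alpha^3/4$ in their slice. Call these $z$ *good*. Say that $y$ *serves* $z$ if $y\notin Y_0$ and at most a fraction $\alpha$ of the points $x\in N(y)$ satisfy $(x,z)\in E_2$.

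Fix a good $z$. The points $y\notin Y_0$ with $(y,z)\in E_1$ have density at least $\alpha/2$. If such a $y$ does not serve $z$, then more than a fraction $\alpha^2$ of all $x$ put $(x,y,z)$ in the triple intersection. These $y$ therefore have density below $\alpha/4$. Hence the points serving $z$ have density at least $\alpha/4$.

Sample $\lceil4/\alpha\rceil$ independent points $y_i$. The expected density of served points $z$ is at least $(1-e^{-1})/2>1/4$. Fix a sample that achieves this. Let $Z_i$ be the set of points first served by $y_i$. Split each $X\times Y\times Z_i$ according to whether $x\in N(y_i)$, and keep the unserved part as one box. The boxes $N(y_i)\times Y\times Z_i$ are finished and cover a fraction at least $\alpha/4$. This proves the claim.

Apply the claim to all unfinished boxes for $\lceil4\alpha^{-1}\log(1/\alpha)\rceil$ rounds. The number of boxes is as stated, and the unfinished ones have total density at most $\alpha$. The boxes finished by the second criterion have total density at most $16\tau/\alpha^3$. Label these two kinds arbitrarily. Label every other box by an index $k$ for which $E_k$ has density at most $\alpha$ in it. ∎

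### B.4 Proof of Lemma 7

Let $N=4\log_2n$. Choose $u_x,v_y\in\{\pm1\}^N$ independently and uniformly, and put $A_{xy}=\langle u_x,v_y\rangle$. This is a sum of $N$ rank-one sign matrices, so $\|A\|_*\le Nn$. Also $|A_{xy}|=f(u_xv_y)$, where $f(u)=|u_1+\dots+u_N|$ and the product is coordinatewise.

**Fourier weights.** The Walsh coefficients $\hat f(I)$ depend only on $k=|I|$, and vanish for odd $k$. For integers $s$, the Fejér kernel gives

$$
|s|=\frac1\pi\int_0^\pi\frac{1-\cos s\theta}{1-\cos\theta}\,d\theta .
$$

Since $N$ is even, for even $k\ge2$ we obtain

$$
|\hat f(I)|=\frac1\pi\int_0^\pi\sin^{k-2}\theta\,\cos^{N-k}\theta\,(1+\cos\theta)\,d\theta
=\frac{\Gamma(\frac{k-1}2)\,\Gamma(\frac{N-k+1}2)}{\pi\,\Gamma(\frac N2)} .
$$

By Stirling's formula, $\Gamma(\frac{j+1}2)^2\asymp j!\,2^{-j}(j+1)^{-1/2}$. The weight $w_k=\sum_{|I|=k}\hat f(I)^2$ therefore satisfies

$$
w_k\asymp N^{3/2}k^{-5/2}(N-k+1)^{-1/2}\qquad(k\ge2\text{ even}). \tag{4}
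$$

Call level $k$ *small* if $\binom Nk\le n$, and *large* otherwise. All levels in $[N/4,3N/4]$ are large.

**Small levels.** If $\min(k,N-k)<N/100$, then $\binom Nk\le2^{N/8}=\sqrt n$ and $w_k\le\|f\|_2^2=N$. On the other small levels, $w_k\lesssim N^{-3/2}$ by (4). Outside $[N/4,3N/4]$, the binomial coefficients decrease geometrically towards both ends. Hence

$$
\beta:=\sum_{|I|\text{ small}}|\hat f(I)|=\sum_{k\text{ small}}\sqrt{w_k\tbinom Nk}
\lesssim N^{3/2}n^{1/4}+N^{-3/4}\sqrt n\lesssim N^{-3/4}\sqrt n .
$$

The small levels contribute a matrix of trace norm at most $n\beta$ to $|A|$.

**Large levels.** Let $g$ be the part of $f$ on the large levels, and let $\eta=\|g\|_2$. By (4), $\eta\gtrsim N^{-1/4}$. For large $n$,

$$
\sum_I\hat g(I)^4=\sum_{k\text{ large}}\frac{w_k^2}{\binom Nk}\le\frac{\eta^4}{n},
\qquad
\max|g|\le N+\beta\le\eta\sqrt n .
$$

Put $G_{xy}=g(u_xv_y)$, so that $\mathbb E\|G\|^2=n^2\eta^2$. The expectation of $G_{xy}G_{xy'}G_{x'y}G_{x'y'}$ is

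- $\sum_I\hat g(I)^4\le\eta^4/n$, if $x\ne x'$ and $y\ne y'$;
- $\eta^4$, if exactly one pair of indices coincides;
- $\mathbb Eg^4\le n\eta^4$, if both pairs coincide.

Thus $\mathbb E\operatorname{tr}((GG^T)^2)\le4n^3\eta^4$. Hölder's inequality for the singular values gives

$$
\mathbb E\|G\|_*\ge\frac{(n^2\eta^2)^{3/2}}{(4n^3\eta^4)^{1/2}}=\tfrac12n^{3/2}\eta .
$$

For some outcome, therefore, $\||A|\|_*\ge\frac12n^{3/2}\eta-n\beta\gtrsim n^{3/2}N^{-1/4}$. ∎

## Appendix C: Proof of the Nonnegative Bounds (Theorem 8)

For $K=2$, the two unfoldings have the same trace norm, so a single component is optimal. For every $K$,

$$
L_{\mathcal K}(\mathcal W)\le\|W_1\|_*\le\sqrt n\,\|\mathcal W\|\le\sqrt n\,L(\mathcal W).
$$

Nonnegative components vanish wherever their sum does. So in Lemma 1 it suffices that each $\mathcal S^{(k)}$ agrees with $\mathcal Z$ on the support of $\mathcal W$. Padding with zeros also shows that $\rho^+(K,n)$ is nondecreasing in $n$.

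For the lower bounds, we may thus assume that $n$ is a power of two, losing at most a factor two in $n$. Let $H$ be the $n\times n$ Sylvester–Hadamard matrix. Its row and column of index $0$ consist of ones, and all its other rows and columns sum to zero.

### C.1 Lower bound for $K\ge4$

At the index $(x_1,\dots,x_K)$, let $t=x_4+\dots+x_K\bmod n$, and put $a_i=H_{x_it}$ for $i=1,2,3$. Define

$$
\mathcal W=\left(\tfrac13+a_2a_3\right)+\left(\tfrac13+a_1a_3\right)+\left(\tfrac13+a_1a_2\right).
$$

This is the slack of the familiar triangle inequality for three signs. It equals $4$ if $a_1=a_2=a_3$, and $0$ otherwise.

The $k$-th summand does not depend on $x_k$, so its mode-$k$ unfolding has rank one. Each product $a_ia_j$ with $i\ne j$ has mean $1/n$. Hence

$$
L(\mathcal W)\le n^{K/2}\sqrt{10+6/n}\le\sqrt{10}\,n^{K/2}(1+3/n).
$$

Let $\mathcal Z$ be the all-ones tensor. Take $\mathcal S^{(3)}=a_1a_3$, and $\mathcal S^{(k)}=a_1a_2$ for $k\ne3$. These tensors equal one on the support of $\mathcal W$.

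The rows of $S^{(k)}_k$ are orthogonal. For $k\le3$, this follows from the orthogonality of the rows of $H$. For $k\ge4$, changing $x_k$ changes $t$, and we sum over $x_1$ and use the orthogonality of the columns. Thus $\|S^{(k)}_k\|_{\rm op}=n^{(K-1)/2}$, and Lemma 1 gives

$$
L_{\mathcal K}(\mathcal W)\ge n^{(K+1)/2}(1+3/n)\ge\sqrt{n/10}\ L(\mathcal W).
$$

For the rank statement, nonnegative components satisfy $\sum_k\|\mathcal W^{(k)}\|^2\le\|\mathcal W\|^2=4n^K(1+3/n)$. By Cauchy–Schwarz,

$$
\sum_k\operatorname{rank}W^{(k)}_k\ge\frac{L_{\mathcal K}(\mathcal W)^2}{\|\mathcal W\|^2}\ge\frac n4 .
$$

### C.2 Lower bound for $K=3$

Since $\rho^+\ge1$, we may assume that $n$ is large. Take $A$ from Lemma 7, and put

$$
w_{xyz}=A_{xy}H_{yz}+|A_{xy}|\ \ge0 .
$$

Assign the first summand to mode 1 and the second to mode 3. This gives

$$
L(\mathcal W)\le\sqrt n\,(\|A\|_*+\|A\|)\le2\sqrt n\,\|A\|_* .
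$$

The average of $\mathcal W$ over $z$ is $M=|A|+Ae_0e_0^T$. Choose an orthogonal matrix $O$ with $\langle O,M\rangle=\|M\|_*$. Let $\mathcal Z=\mathcal S^{(1)}=\mathcal S^{(2)}$ have entries $O_{xy}$. Let $\mathcal S^{(3)}$ have entries $O_{xy}\operatorname{sgn}(A_{xy})H_{yz}$, where $\operatorname{sgn}0=1$. These tensors agree on the support of $\mathcal W$.

Each $S^{(k)}_k$ has row Gram matrix $nI$. For $k=1,2$, this is the orthogonality of $O$. For $k=3$, it follows from

$$
\sum_{x,y}O_{xy}^2H_{yz}H_{yz'}=\sum_yH_{yz}H_{yz'} .
$$

As $\langle\mathcal Z,\mathcal W\rangle=n\|M\|_*$, Lemma 1 gives $L_{\mathcal K}(\mathcal W)\ge\sqrt n\,\|M\|_*$. Therefore

$$
\rho^+(3,n)\ge\frac{\||A|\|_*-\|A\|_*}{2\|A\|_*}\gtrsim\frac{\sqrt n}{(\log n)^{5/4}} .
$$

### C.3 Upper bound for $K=3$

Here we write tensors as lower-case functions of $(x,y,z)$, and subscripts are labels. Let $\|f\|_{(k)}$ be $n^{-3/2}$ times the trace norm of the mode-$k$ unfolding of $f$. If that unfolding has rank $r$, then

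$$
\|f\|_2\le\|f\|_{(k)}\le\sqrt r\,\|f\|_2 . \tag{5}
$$

Let $w=a_1+a_2+a_3\ge0$, with $\sum_k\|a_k\|_{(k)}\le1$. Set $\varepsilon=C_0\log\log n/\sqrt{\log n}$, where $C_0$ is a large absolute constant. We may assume that $n$ is large, and in particular that $\varepsilon\le1/2$. We construct a nonnegative decomposition of cost $O(\varepsilon\sqrt n)$.

**Step 1: Quantize each component.** Apply Lemma 5 to the mode-$k$ unfolding of $a_k$, and let $v=\tilde a_1+\tilde a_2+\tilde a_3$. Since $w\ge0$,

$$
\|v-w\|_2\lesssim\varepsilon,\qquad\|v_-\|_2\lesssim\varepsilon^4,\qquad\|v\|_2\lesssim1 .
$$

Partition the $k$-th index set into cells according to the distinct rows of $\tilde a_k$. Let $\Pi_k$ average coordinate $k$ over its cell. These operators commute and $\Pi_k\tilde a_k=\tilde a_k$. Hence $(I-\Pi_1)(I-\Pi_2)(I-\Pi_3)v=0$, which we write as

$$
v=f_1+f_2+f_3-g,
$$

$$
f_k=\Pi_kv,\qquad g=\Pi_1\Pi_2v+\Pi_1\Pi_3v+\Pi_2\Pi_3v-\Pi_1\Pi_2\Pi_3v .
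$$

We have $\|f_k\|_2,\|g\|_2\lesssim1$. Jensen's inequality gives $\|(f_k)_-\|_2\lesssim\varepsilon^4$.

**Step 2: Make $g$ constant on boxes.** Round each of the four signed summands of $g$ down to the grid $\{0\}\cup\{\pm\varepsilon(1+\varepsilon)^i:i\ge0\}$, and call their sum $g'$. Rounding changes a number $t$ by at most $\varepsilon(1+|t|)$, so

$$
g'\le g,\qquad\|g-g'\|_2\lesssim\varepsilon .
$$

The summands have entries $O(n^{3/2})$, so each takes $O(\varepsilon^{-1}\log n)$ values after rounding. On a product of three cells, each summand depends on at most one coordinate. Every such product therefore splits into $O(\varepsilon^{-3}\log^3n)$ boxes on which $g'$ is constant. On these boxes, and on all their sub-boxes, $f_k$ does not depend on coordinate $k$.

**Step 3: Distribute $g'_+$ among the components.** We construct functions $c_1,c_2,c_3\ge0$ that are constant on the boxes of the current partition. Initially they are zero. Before round $j=0,1,\dots$, the amount still to be distributed is

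$$
\Delta_j=g'_+-c_1-c_2-c_3=(3/4)^jg'_+ .
$$

Put $\alpha_j=(4/3)^j\varepsilon^2$, and stop at the first index $J$ with $\alpha_J>1/2$. Then $\|\Delta_J\|_2\lesssim\varepsilon^2$.

In round $j<J$, consider each current box $Q$ on which $g'>0$. Apply Lemma 6 in $Q$, with parameter $\alpha_j$, to the sets

$$
E_k=\{f_k<c_k+\Delta_j/4\}.
$$

On a resulting box with label $\kappa$, add $\Delta_j/4$ to $c_\kappa$. This increases $\sum_k(f_k-c_k)_-$ by at most

$$
e_j=(\Delta_j/4)\,\mathbf 1_{E_\kappa},
$$

where we set $e_j=0$ wherever $g'\le0$.

On $E_1\cap E_2\cap E_3$, with the values of $c_k$ before the update,

$$
v<c_1+c_2+c_3+\tfrac34\Delta_j-g'=-\Delta_j/4 .
$$

So the density $\tau_Q$ of the triple intersection satisfies $(\Delta_j/4)^2\tau_Q\le\mathbb E[v_-^2\mid Q]$. Averaging the estimate of Lemma 6 over the boxes $Q$ gives

$$
\|e_j\|_2^2\lesssim\alpha_j\|\Delta_j\|_2^2+\alpha_j^{-3}\|v_-\|_2^2\lesssim(3/4)^j\varepsilon^2 .
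$$

Consequently, $\sum_j\|e_j\|_2\lesssim\varepsilon$.

After the last round, define

$$
b_1=f_1-c_1+g'_-,\qquad b_2=f_2-c_2,\qquad b_3=f_3-c_3 .
$$

Their sum is $v+(g-g')+\Delta_J$. We have therefore shown that

$$
\Big\|w-\sum_kb_k\Big\|_2\lesssim\varepsilon,\qquad\|(b_k)_-\|_2\lesssim\varepsilon,\qquad\|b_k\|_2\lesssim1 . \tag{6}
$$

Since $\sum_j\alpha_j^{-1}\lesssim\varepsilon^{-2}$, the total number of cells and final boxes is at most

$$
(\log n)^6\exp\big(O(\varepsilon^{-2}\log^2(1/\varepsilon))\big).
$$

This is at most $\sqrt n$ if $C_0$ is large enough. The mode-$k$ rank of $f_k$ is at most the number of cells, and the indicator of a box has rank one in every mode. So (5) gives $\|b_k\|_{(k)}\lesssim n^{1/4}$.

**Step 4: Make the decomposition exact.** Put

$$
w_k=w\,\frac{(b_k)_+}{\sum_l(b_l)_+},
$$

and put $w_k=w/3$ where the denominator vanishes. These functions are nonnegative and sum to $w$. Pointwise, $\sum_k|w_k-(b_k)_+|=|w-\sum_k(b_k)_+|$. Hence

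$$
\sum_k|w_k-b_k|\le\Big|w-\sum_kb_k\Big|+2\sum_k(b_k)_- .
$$

By (5) and (6),

$$
\sum_k\|w_k\|_{(k)}\le\sum_k\|b_k\|_{(k)}+\sqrt n\sum_k\|w_k-b_k\|_2\lesssim n^{1/4}+\varepsilon\sqrt n\lesssim\varepsilon\sqrt n . \qquad∎
$$

## Appendix D: Proof of the Hankel Bounds (Theorem 9 and Corollary 10)

Write $\mu=\min(K,p,q)$.

**Upper bound.** Take $T$ from Lemma 4 with $\delta=1/K$. The map $T^{\otimes K}$ is a projection onto $\mathcal K$. It therefore turns any decomposition of $\mathcal X\in\mathcal K$ into a structured one.

Up to a permutation of rows, the transpose of a mode-$2k$ unfolding is a $p\times q$ block matrix. Its blocks are column vectors indexed by the other $2K-2$ coordinates. The $k$-th factor of $T^{\otimes K}$ multiplies its trace norm by at most $O(\sqrt{\log(1+\mu)})$. The other factors act on all blocks by one common matrix, whose operator norm is at most

$$
(1-1/K)^{-(K-1)/2}\le\sqrt e .
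$$

This proves the bound for each component.

**Lower bound.** We may assume $\mu\ge6$. Let $m\ge1$ be the largest integer with $3\cdot2^m\le\mu$. Let $h$ be the $p\times q$ Hankel matrix with ones on the antidiagonals

$$
t_\nu=3\cdot2^\nu-1,\qquad0\le\nu<m,
$$

and zeros elsewhere. Put $F=\|h\|$, so that $F^2=3(2^m-1)\le K$. We take $\mathcal X=h^{\otimes K}$.

Let $s$ have the value $3$ at those positions of antidiagonal $t_\nu$ whose two indices lie in $[2^\nu,2^{\nu+1})$, for each $\nu<m$, and zeros elsewhere. These positions form one third of the antidiagonal, so $s$ and $h$ have the same antidiagonal sums. Each row and column of $s$ has at most one nonzero entry, so $\|s\|_{\rm op}=3$.

Apply Lemma 1 with $\mathcal Z=\mathcal X$ and

$$
\mathcal S^{(k)}=h^{\otimes(k-1)}\otimes s\otimes h^{\otimes(K-k)} .
$$

Since $\|S^{(k)}_{2k}\|_{\rm op}=3F^{K-1}$, we obtain

$$
L_{\mathcal K}(\mathcal X)\ge F^{K+1}/3 . \tag{7}
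$$

For an unstructured decomposition, write $h=x+y$, where $x$ retains only row $0$ of $h$. Then $\|x\|_*=\sqrt m$ and $\|y\|=\theta F$, where $\theta^2=1-m/F^2$. As $y$ has entries in $\{0,1\}$, we also have $\|y\|_*\le\|y\|^2$. Now telescope:

$$
h^{\otimes K}=\sum_{k=1}^Ky^{\otimes(k-1)}\otimes x\otimes h^{\otimes(K-k)}+y^{\otimes K}.
$$

Assign the $k$-th summand to mode $2k$, and the last term to mode $2$. We have $1-\theta\ge m/(2F^2)$. Since $K\ge F^2$, we also have $\theta^K\le e^{-m/2}\le m^{-1/2}$. Therefore

$$
L(\mathcal X)\le\frac{\sqrt m\,F^{K-1}}{1-\theta}+(\theta F)^{K+1}\le\frac{3F^{K+1}}{\sqrt m}.
$$

Together with (7), this gives $\rho^H(K,p,q)\ge\sqrt m/9$, which proves Theorem 9.

**Optimal values.** Applying $T^{\otimes K}$ to the components in (1) leaves the loss unchanged. It multiplies each penalty by at most $O(\log(1+\mu))$. This proves the Hankel upper bound in Corollary 10.

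Now let all weights equal $\lambda$. For a fixed tensor, the minimal penalty lies between $L^2/(2\lambda K)$ and $L^2/(2\lambda)$. The same holds with $L_{\mathcal K}$ for structured components. Hence $v_{\rm comp}\le K\rho^2v_{\rm sum}$.

For the lower bounds, observe all entries of some $\mathcal Y\in D$ and let $C\to\infty$. The optimal components stay bounded, and their sums tend to $B(\mathcal Y)$. So the two optimal values tend to the respective minimal penalties of $B(\mathcal Y)$. This gives $\sup v_{\rm comp}/v_{\rm sum}\ge\rho^2/K$.

Finally, suppose $\mathcal H(\mathcal Y)=h^{\otimes K}$. Average an optimal decomposition over the cyclic permutations of the $K$ pairs of modes. Each component then has trace norm at most $L/K$, so the minimal unstructured penalty is exactly $L^2/(2\lambda K)$. The limiting ratio of optimal values is therefore at least $(L_{\mathcal K}/L)^2$. This proves the sharpness in Corollary 10 and the last claim of Section 7. ∎
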